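\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb,enumerate,hyperref}

\newtheorem{result}{Theorem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator*{\E}{\mathbf{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\poly}{poly}
\newcommand{\X}{\mathcal{X}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\mD}{\mathcal{D}}
\newcommand{\mW}{\mathcal{W}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\MC}{\mathrm{MC}}
\newcommand{\MCE}{\mathrm{MCE}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\VC}{\mathsf{VC}}
\newcommand{\eps}{\epsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Low-Degree Multicalibration Is a Complete Proof System}
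\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Low-degree multicalibration tests a predictor only against low-degree polynomials of its own predictions. Gopalan, Kim, Singhal and Zhao derived several moment inequalities from this relaxation. They speculated that it forms a proof system, like sum-of-squares, in which such properties come for free.

We prove a completeness theorem for this system and determine the degree it requires. With $l$ classes, \emph{every} constant-degree moment inequality that follows from full multicalibration has, up to any constant error, a proof from multicalibration of degree $O(\log l)$. Constant degree suffices if the inequality is symmetric in the labels. In general the logarithm is necessary: the confusion matrices of calibrated predictors obey a Bell inequality, and a predictor that is perfectly calibrated up to degree $\Omega(\log l)$ can violate it by a constant.

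Post-processing removes the dependence on $l$. A randomized rounding, which uses neither labels nor groups, turns a degree-$k$ multicalibrated predictor into a fully multicalibrated one with error $O(1/\sqrt k)$, and this rate is optimal. Finally, a predictor that satisfies all the inequalities of a given degree can be learned from polynomially many samples, but not in polynomial time if one-way functions exist.
\end{abstract}

\section{Introduction}

Multicalibration \cite{HKRR18} asks a predictor $f$ to be calibrated on every group in a class $\mC$. If $f^*(x)$ is the true distribution of the label of $x$, the requirement is
\[
\E\big[\,c(x)\,(f^*(x)-f(x)) \mid f(x)\,\big]\approx 0\qquad\text{for all } c\in\mC .
\]
The notion is valued for its consequences, which include loss minimization \cite{GKRSW22}, multi-group learning \cite{RY21} and indistinguishability from nature \cite{DKRRY21}. With $l$ classes, however, it conditions on a point of an $(l-1)$-dimensional simplex. Even auditing it takes a number of samples exponential in $l$ \cite{GHR24}.

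Gopalan, Kim, Singhal and Zhao \cite{GKSZ22} replaced the conditioning by multiplication with polynomials in $f(x)$ of degree less than $k$. This gives a hierarchy whose first level is multiaccuracy. They showed that several consequences of multicalibration appear at low levels. The moments of $f$ on a group are dominated by those of $f^*$. The confusion matrix of $f$ is dominated by that of $f^*$ in the positive semidefinite order. The squared loss of $f$ is at most that of any $c\in\mC$.

These facts were derived one at a time, by convexity. The authors suggested that a general principle lies behind them \cite[Section~2.5]{GKSZ22}: the hierarchy should act as a proof system, comparable to sum-of-squares, that automatically yields the properties expressible through low-degree moments. They also asked whether other applications of multicalibration can be recovered at low degree.

The obvious approach is to approximate every Lipschitz weight function by a polynomial. This needs degree $\Omega(l)$. The simplex contains $2^{\Omega(l)}$ well-separated points, on which Lipschitz functions realize all sign patterns with constant margin, while polynomials of degree $k$ form a space of dimension at most $\binom{l+k}{k}$. So approximation theory leaves the question open:
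\begin{center}
\emph{Does every low-degree consequence of multicalibration\\ follow from low-degree multicalibration?}
\end{center}

\section{Overview of Contributions}

The answer is yes, at logarithmic degree and no lower. Our contributions are as follows.
\begin{enumerate}[(1)]
\item We define the proof system and show that it is complete at degree $O(\log l)$. Its proofs are polynomial identities, and they can be found by linear programming.
\item We prove a matching lower bound, for a linear inequality between two confusion matrices.
\item We give a rounding algorithm that takes level $k$ of the hierarchy to full multicalibration, and we show that its dimension-free error $\Theta(1/\sqrt k)$ is optimal.
\item We show that learning a predictor with all the low-degree guarantees is statistically easy and computationally hard. The hardness applies to every relaxation of multicalibration that has these guarantees.
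\end{enumerate}

\paragraph{Organization of manuscript.}
The rest of this section states the results informally and discusses related work. Section~\ref{sec:defs} has the definitions. Sections~\ref{sec:complete}--\ref{sec:cost} prove Theorems~\ref{res:complete}--\ref{res:cost}, in that order.

\subsection{The Laws of Multicalibration}

Draw an individual $x$. Record its membership $b_j=c_j(x)$ in $N$ groups, together with $d$ independent labels $z_1,\dots,z_d\sim f(x)$ and $d$ independent labels $y_1,\dots,y_d\sim f^*(x)$. A \emph{test of order $d$} is a function $T(b,z,y)$ with values in $[-1,1]$. We call $T$ a \emph{law} if $\E[T]\ge0$ whenever $f$ is perfectly multicalibrated, whatever the data distribution.

Up to scaling, the laws are exactly the inequalities $\E[P(c(x),f(x),f^*(x))]\ge0$, with $P$ a polynomial, that multicalibration implies. For example, the bound $\E[c f_a^d]\le\E[c (f^*_a)^d]$ of \cite{GKSZ22} is the law
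\[
T=b_1\big(\one[y_1=\dots=y_d=a]-\one[z_1=\dots=z_d=a]\big).
\]
A law need not come from convexity, and it may hold for a reason that involves conditioning on all of $f(x)$. Below, $\MC_k(\alpha)$ is the set of degree-$k$ multicalibrated predictors with error $\alpha$.

\begin{result}[Informal]\label{res:complete}
Fix $d$, $N$ and $\eps>0$. For some $k=O(\log l)$ and $\alpha=l^{-O(k)}$, every $f\in\MC_k(\alpha)$ satisfies every law of order $d$ up to error $\eps$, for every choice of $N$ groups from $\mC$. For laws that are symmetric in the labels, $k$ is independent of $l$.
\end{result}

In fact the joint distribution of $(b,z,y)$ is close in total variation to one that comes from a perfectly multicalibrated predictor. So statements that are nonlinear in the moments, such as bounds on covariances, transfer as well.

\subsection{A Bell Inequality for Confusion Matrices}

In the moment bounds of \cite{GKSZ22}, a law of order $d$ is proved at degree $d$. One might therefore expect a degree that depends only on $d$ and $\eps$. This fails already for $d=2$ and with no groups.

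\begin{result}[Informal]\label{res:bell}
There is a linear inequality between the confusion matrices $\E[ff^{\top}]$ and $\E[f^*f^{*\top}]$ that holds for all calibrated predictors, and is violated by a constant by a predictor in $\MC_k(0)$ with $k=\Omega(\log l)$. The same predictor lies in $\MC_K(l^{-\Omega(\log l)})$ for every $K$.
\end{result}

Thus both parameters of Theorem~\ref{res:complete} are optimal. The degree cannot be lowered even when $\alpha=0$, and the accuracy cannot be relaxed even when the degree is unbounded.

To see where the inequality comes from, take two labels drawn from a calibrated prediction. They are distributed like the true labels of two independent individuals who received that prediction. The prediction therefore acts as a shared hidden variable, and the individuals act as players who cannot communicate. Low-degree calibration imposes only a no-signaling condition, which allows stronger correlations.

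\subsection{Rounding to Full Multicalibration}

Theorems~\ref{res:complete} and~\ref{res:bell} concern the predictor $f$ itself. If we may post-process $f$, a degree independent of $l$ gives full multicalibration. The rounding draws a random number of labels from $f(x)$ and reports the average prediction among individuals who would have produced those labels.

\begin{result}[Informal]\label{res:round}
Every $f\in\MC_k(l^{-k}/k)$ has a randomized post-processing that is fully multicalibrated with $\ell_1$ error $O(1/\sqrt k)$, and whose squared loss exceeds that of $f$ by $O(1/k)$. The post-processing depends only on the distribution of $f(x)$. For $l\ge32k^2$, no post-processing guarantees error $o(1/\sqrt k)$, even on $\MC_k(0)$.
\end{result}

Consequently, any guarantee that follows from full multicalibration with error $\eps$ can be obtained from degree $O(1/\eps^2)$.

\subsection{The Cost of Satisfying Every Law}

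The motivating question of \cite{GKSZ22} was whether the guarantees of multicalibration can be had at a cost comparable to that of multiaccuracy. For the totality of low-degree guarantees, the answer depends on the resource.

\begin{result}[Informal]\label{res:cost}
For fixed $d$ and $N$, a predictor that satisfies all laws up to error $\eps$ can be learned from $\poly(l,1/\eps,\VC(\mC))$ samples. If one-way functions exist, this cannot be done in polynomial time, even when $d=2$ and the groups are the coordinates of a Boolean cube.
\end{result}

\subsection{Discussion and Related Works}

The closest work is \cite{GKSZ22}. Dwork, Lee, Lin and Tankala \cite{DLLT23} improved its sample bounds. Gopalan, Hu and Rothblum \cite{GHR24} used polynomial approximation to handle weights that depend on one-dimensional projections of the prediction. Loss outcome indistinguishability \cite{GHKRW23} and the work of Hu and Vadhan \cite{HV25} identify the weight that certifies a given loss or entropy inequality. Those weights are gradients of convex functions and need not have low degree. For binary labels, adding noise is known to turn smooth guarantees into full ones; see for instance \cite{CGKRST26}. Repeated labels appear in work on second-order calibration \cite{JTDM24}, whereas we use them only to express moments of $f^*$. We know of no earlier completeness theorem for the hierarchy, or dimension-free rounding of it.

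Exponential lower bounds in $l$ are known for auditing \cite{GHR24} and for vector-valued tests \cite{HV25,ROK26}. They do not conflict with Theorem~\ref{res:round}, which concerns scalar groups. Our lower bound in that theorem shares an idea with \cite{HV25,ROK26}: multiaccuracy can force a prediction to reveal its context.

Several of our tools come from elsewhere. Conditioning on a random number of samples is the pinning, or correlation rounding, technique \cite{Mon08,BRS11,RT12}. Logarithmic bounds obtained by sampling are familiar from approximate equilibria \cite{LMM03} and free games \cite{BH13,AIM14}, and we also use the finite de Finetti argument of \cite{DF80}. Our proofs have the shape of dual solutions in martingale transport \cite{BHP13}, for which moment relaxations were studied in \cite{ACEL21}. The inequality in Theorem~\ref{res:bell} is a variant of the CHSH inequality \cite{CHSH69}, and its violation is modeled on Popescu--Rohrlich boxes \cite{PR94}. The remaining lower bounds use secret sharing \cite{Sha79} and the color permutation trick from zero knowledge \cite{GMW91}.

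We do not determine the optimal dependence on $d$, $N$ and $\eps$ in Theorem~\ref{res:complete}. Our bound on the degree is polynomial in each. A polynomial dependence on $1/\eps$ is necessary, as we note at the end of Section~\ref{sec:cost}.

\section{Defining the Proof System}\label{sec:defs}

\paragraph{Notation.}
Let $\mD$ be a distribution on $\X\times[l]$, let $\Delta_l$ be the probability simplex, and let $e_a$ be the point mass at label $a$. A predictor is a map $f:\X\to\Delta_l$, and $f^*(x)=\E[e_y\mid x]$. The class $\mC$ consists of functions $\X\to\{0,1\}$ and contains the constant $1$. We often omit the argument $x$. Norms of tensors are entrywise.

\subsection{Multicalibration}

Following \cite{GKSZ22}, $f$ is \emph{$(\mC,\mW,\alpha)$-multicalibrated} if $|\E[c\,\ip{w(f)}{f^*-f}]|\le\alpha$ for all $c\in\mC$ and $w\in\mW$. The class $\mW_k$ consists of the maps $w:\Delta_l\to[0,1]^l$ in which each coordinate is a polynomial of degree at most $k-1$ whose coefficients have absolute sum at most $1$. The set of $(\mC,\mW_k,\alpha)$-multicalibrated predictors is $\MC_k(\alpha)$.

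We use two further error measures:
\[
\err_k(f;c)=\norm{\E\big[c\, f^{\otimes(k-1)}\otimes(f^*-f)\big]}_1,
\qquad
\MCE(f;c)=\E\norm{\E[c\,(f^*-f)\mid f]}_1 .
\]
The second is the error of \emph{full} multicalibration. It equals the supremum of $\E[c\,\ip{w(f)}{f^*-f}]$ over all measurable $w:\Delta_l\to[-1,1]^l$, so it dominates the smooth and binned errors of \cite{GKSZ22}. For a randomized predictor, the expectations include its coins.

The first is the same supremum over weights of the form
\begin{equation}\label{eq:weight}
w(p)_a=\E_{z\sim p^{\otimes(k-1)}}[W(z,a)],
\end{equation}
where $W:[l]^k\to[-1,1]$. In particular it is nondecreasing in $k$.

\begin{lemma}\label{lem:norms}
If $f\in\MC_k(\alpha)$, then $\err_k(f;c)\le2l^{k-1}\alpha$ for all $c\in\mC$. If $\err_k(f;c)\le\alpha$ for all $c\in\mC$, then $f\in\MC_k(\alpha)$.
\end{lemma}
\begin{proof}
For $s\in[l]^{k-1}$ and $A\subseteq[l]$, the weight $\one_A\prod_ip_{s_i}$ lies in $\mW_k$. Taking $A$ to be the positive and then the negative entries of row $s$ of the tensor shows that this row has norm at most $2\alpha$. Conversely, a monomial of degree $j$ is the probability that $(z_1,\dots,z_j)$ equals a fixed tuple. So every $w\in\mW_k$ has the form \eqref{eq:weight} with $|W|\le1$.
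\end{proof}

\subsection{Laws and Proofs}

An \emph{instance} is a random triple $(b,p,q)\in\{0,1\}^N\times\Delta_l\times\Delta_l$, and we set $b_0=1$. A predictor and groups $c_1,\dots,c_N$ define the instance $b_j=c_j(x)$, $p=f(x)$, $q=f^*(x)$. Every instance arises in this way, by taking $x=(b,p,q)$. An instance is \emph{perfect} if
\[
\E[b_j(q-p)\mid p]=0\qquad\text{for } j=0,\dots,N.
\]

\begin{definition}
A \emph{test of order $d$ with $N$ groups} is a function $T:\{0,1\}^N\times[l]^d\times[l]^d\to[-1,1]$. We write $T(b,p,q)$ for the expectation of $T(b,z,y)$ over $z\sim p^{\otimes d}$ and $y\sim q^{\otimes d}$. The test is a \emph{law} if $\E[T(b,p,q)]\ge0$ for every perfect instance.
\end{definition}

\begin{definition}
A \emph{$(k,\eps,\Lambda)$-proof} of $T$ is a family of identities on $\Delta_l\times\Delta_l$, one for each $b$,
\begin{equation}\label{eq:proof}
T(b,p,q)+\eps=\sum_{j=0}^Nb_j\ip{w_j(p)}{q-p}+H_b(p,q).
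\end{equation}
Here each $w_j$ has the form \eqref{eq:weight} with $|W_j|\le\Lambda$, and each $H_b$ is a polynomial with nonnegative coefficients, of degree at most $k$ in each of $p$ and $q$.
\end{definition}

This is a system of Sherali--Adams type \cite{SA90} whose axioms are the constraints of degree-$k$ multicalibration. It is sound: taking expectations in \eqref{eq:proof}, with $c_0=1$, gives
\begin{equation}\label{eq:sound}
\E[T(c_1,\dots,c_N,f,f^*)]\ge-\eps-\Lambda\sum_{j=0}^N\err_k(f;c_j).
\end{equation}

\subsection{Changing the Number of Labels}

For $l\ge l_0$, fix a map $\pi:[l]\to[l_0]$ whose fibers have size at least $L=\lfloor l/l_0\rfloor$. We \emph{lift} a distribution on $[l_0]$ by spreading the mass of each label evenly over its fiber.

\begin{lemma}\label{lem:lift}
Let $f\in\MC_k(0)$ have $l_0$ labels, and lift both $f$ and $f^*$. The lifted predictor lies in $\MC_k(0)$, and in $\MC_K(2L^{-k})$ for every $K$. Pushing any predictor and its labels forward by $\pi$ does not increase $\MCE$. In particular, composing a law on $[l_0]$ with $\pi$ gives a law on $[l]$.
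\end{lemma}
\begin{proof}
Lifting is linear, so the tensor defining $\err_k$ remains zero. Hence, in a weight from $\mW_K$, the monomials of degree less than $k$ contribute nothing. The other monomials total at most $L^{-k}$ in each coordinate, and $\norm{f^*-f}_1\le2$. The claim about $\MCE$ follows from Jensen's inequality, since pushing forward is a linear $\ell_1$ contraction.
\end{proof}

\section{Completeness at Logarithmic Degree}\label{sec:complete}

A \emph{section} of $T$ is a function on $[l]$ obtained by fixing every argument of $T$ except one of the $z_i$. Let $\Pi_T(n)$ be the largest number of distinct restrictions of the sections to a set of at most $n$ labels. Call $T$ \emph{ordinal} if it depends on its $2d$ labels only through their relative order, including ties. Every test that is invariant under renaming the labels is ordinal.

\begin{theorem}[Formal restatement of Theorem~\ref{res:complete}]\label{thm:complete}
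Let $T$ be a law of order $d$ with $N$ groups, let $\eps\in(0,1)$, and let $\Lambda=64d(N+1)/\eps$. Then $T$ has a $(k,\eps,\Lambda)$-proof with $k=3m$ whenever
\begin{equation}\label{eq:m}
m\ge\max\left\{\frac{512\,d^2\ln(2\Pi_T(2m))}{\eps^2},\ \frac{4\Lambda^2N^2}{\eps^2}\right\}.
\end{equation}
In particular, one can take
\[
k=O\left(\frac{d^3\log l}{\eps^2}+\frac{d^2N^4}{\eps^4}\right),
\]
and for ordinal laws $\log l$ can be replaced by $\log(2d/\eps)$. For $\alpha=\eps/(2(N+1)\Lambda l^{k-1})$, every $f\in\MC_k(\alpha)$ then satisfies $\E[T]\ge-2\eps$ for all $c_1,\dots,c_N\in\mC$.
\end{theorem}

We round every feasible point of the dual linear program to a perfect instance, and then apply the minimax theorem.

\subsection{Conditioning on Sampled Labels}

We begin with a form of the pinning lemma. Its bound does not involve $l$, because the potential is the variance of the group rather than the entropy of the label.

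\begin{lemma}\label{lem:pin}
Let $c\in[0,1]$ and $z_1,\dots,z_{2m}\in[l]$ be jointly distributed. Let $t$ be independent and uniform in $\{m,\dots,2m-1\}$. Set $S=(t,z_1,\dots,z_t)$ and $g=\E[e_{z_{t+1}}\mid S]$. Then
\[
\E\norm{\E[c\,(e_{z_{t+1}}-g)\mid S]}_1\le\sqrt{\Var(c)/m}.
\]
\end{lemma}
\begin{proof}
Let $M_i=\E[c\mid z_1,\dots,z_i]$. Coordinate $a$ of the vector inside the norm equals
\[
g_a\big(\E[c\mid S,z_{t+1}=a]-\E[c\mid S]\big).
\]
So the norm equals $\E[\,|M_{t+1}-M_t|\mid S]$. Martingale increments are orthogonal, so $\sum_i\E(M_{i+1}-M_i)^2\le\Var(c)$. Average over $t$ and apply Cauchy--Schwarz.
\end{proof}

Laws are only assumed to hold for perfect instances. The next lemma removes a small error exactly, again at a cost independent of $l$.

\begin{lemma}\label{lem:repair}
Let $(b,g,q)$ be an instance in which $g$ is a function of a random variable $S$. Let $\rho_j=\E[b_j(q-g)\mid S]$ and $\eta=\sum_{j=0}^N\E\norm{\rho_j}_1$. For every $\gamma>0$ there is a perfect instance on which the expectation of every test $T$ of order $d$ differs from $\E[T(b,g,q)]$ by at most $2(N+1)\gamma+8d\eta/\gamma$.
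\end{lemma}
\begin{proof}
Condition on $S$. Put $\sigma_j=-\rho_j$ for $j\ge1$ and $\sigma_0=-\rho_0+\sum_{j\ge1}\rho_j$. Each $\sigma_j$ has coordinate sum zero. With absolute values taken coordinatewise, let
\[
u=\frac1\gamma\sum_{j=0}^N|\sigma_j|,\qquad \Phi(v)=\frac{v+u}{1+\norm u_1}.
\]
Then $\Phi(g+\sigma_j/\gamma)\in\Delta_l$. Let $\beta^0=0\in\{0,1\}^N$, and let $\beta^j$ be the $j$th unit vector for $j\ge1$. Form the normalized mixture that gives weight $1$ to $(b,\Phi(g),\Phi(q))$ and weight $\gamma$ to each of the points
\[
\big(\beta^j,\ \Phi(g),\ \Phi(g+\sigma_j/\gamma)\big),\qquad j=0,\dots,N.
\]
Given $S$, the residual of group $j\ge1$ is proportional to $\rho_j+\sigma_j=0$. The residual of group $0$ is proportional to $\rho_0+\sum_{j\ge0}\sigma_j=0$. The prediction $\Phi(g)$ is a function of $S$, so the instance is perfect.

The new points change the expectation of $T$ by at most $2(N+1)\gamma$. On $\Delta_l$ we have $\norm{\Phi(v)-v}_1\le2\norm u_1$, so applying $\Phi$ changes $T(b,g,q)$ by at most $4d\norm u_1$. Finally, $\E\norm u_1\le2\eta/\gamma$.
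\end{proof}

\subsection{Rounding Pseudo-Instances}

A \emph{pseudo-instance of degree $k$} is a distribution $\mu$ of $(b,z,y)\in\{0,1\}^N\times[l]^k\times[l]^k$ that is invariant under permuting the $z_i$ and, separately, the $y_i$. We write $\E_\mu[T]$ for $\E_\mu[T(b,z_{\le d},y_{\le d})]$, and define
\[
\delta_j(\mu)=\max_{W:[l]^k\to[-1,1]}\E_\mu\big[b_j\big(W(z_{<k},y_1)-W(z)\big)\big].
\]
Sampling $k$ labels from each of $f(x)$ and $f^*(x)$ gives a pseudo-instance with $\delta_j=\err_k(f;c_j)$.

\begin{proposition}\label{prop:round}
For every pseudo-instance $\mu$ of degree $k=3m$ there is a perfect instance $\nu$ such that every test $T$ satisfying \eqref{eq:m} has
\[
\Big|\E_\mu[T]-\E_\nu[T]\Big|\le\eps+\Lambda\sum_{j=0}^N\delta_j(\mu).
\]
\end{proposition}
\begin{proof}
Define $t$, $S$ and $g$ as in Lemma~\ref{lem:pin}. Let $A$, $B$ and $q$ be the empirical distributions of $(z_1,\dots,z_m)$, of $(z_{2m+1},\dots,z_{3m})$ and of $(y_1,\dots,y_k)$, respectively. Then $A$ is a function of $S$, and $\E[B\mid S]=g$ by exchangeability. We show that $(b,g,q)$ has nearly the same value as $\mu$ and is nearly perfect.

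\emph{The value.} By exchangeability, $\E_\mu[T]$ is unchanged if we choose the $d$ arguments $z_i$ without replacement from the last $m$ positions, and the $d$ arguments $y_i$ without replacement from all $k$ positions. Choosing with replacement repeats a position with probability at most $d^2/m$. Hence
\begin{equation}\label{eq:v1}
\Big|\E_\mu[T]-\E[T(b,B,q)]\Big|\le2d^2/m\le\eps/4 .
\end{equation}

Let $\norm v_T=\max_\phi|\ip\phi v|$, where $\phi$ ranges over the sections of $T$. Replacing $B$ by $g$ in one argument at a time gives
\[
|T(b,B,q)-T(b,g,q)|\le d\norm{B-g}_T.
\]
Since $g-A=\E[B-A\mid S]$, Jensen's inequality and the triangle inequality give $\E\norm{B-g}_T\le2\E\norm{B-A}_T$. Swapping $z_i$ with $z_{2m+i}$ preserves $\mu$. So, for independent uniform signs $s_i$,
\[
\E\norm{B-A}_T=\frac1m\E\max_\phi\Big|\sum_{i=1}^ms_i\big(\phi(z_{2m+i})-\phi(z_i)\big)\Big|\le2\sqrt{\frac{2\ln(2\Pi_T(2m))}{m}} .
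\]
The last step is Massart's lemma \cite{Mas00}: for $n$ vectors $v$ of Euclidean norm at most $R$, one has $\E\max_v\ip sv\le R\sqrt{2\ln n}$. By \eqref{eq:m},
\begin{equation}\label{eq:v2}
\big|\E[T(b,B,q)]-\E[T(b,g,q)]\big|\le\eps/4 .
\end{equation}

\emph{The residuals.} By exchangeability,
\[
\rho_j:=\E[b_j(q-g)\mid S]=\E[b_j(e_{y_1}-e_{z_k})\mid S]+\E[b_j(e_{z_{t+1}}-g)\mid S].
\]
For each fixed $t<k$, the signs of the first term define an admissible $W$. So that term has expected norm at most $\delta_j(\mu)$. The second term vanishes for $j=0$. For $j\ge1$ it has expected norm at most $1/(2\sqrt m)$, by Lemma~\ref{lem:pin}.

Apply Lemma~\ref{lem:repair} with $\gamma=\eps/(8(N+1))$, so that $8d/\gamma=\Lambda$. It gives a perfect instance $\nu$, which does not depend on $T$, such that
\[
\Big|\E[T(b,g,q)]-\E_\nu[T]\Big|\le\frac\eps4+\frac{\Lambda N}{2\sqrt m}+\Lambda\sum_j\delta_j(\mu)\le\frac\eps2+\Lambda\sum_j\delta_j(\mu).
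\]
Adding \eqref{eq:v1} and \eqref{eq:v2} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:complete}]
For $W=(W_0,\dots,W_N)$ with $W_j:[l]^k\to[-\Lambda,\Lambda]$, let
\[
G_W(b,z,y)=T(b,z_{\le d},y_{\le d})+\eps-\sum_{j=0}^Nb_j\big(W_j(z_{<k},y_1)-W_j(z)\big).
\]
Since $T$ is a law, Proposition~\ref{prop:round} shows that every pseudo-instance $\mu$ satisfies
\[
\max_W\E_\mu[G_W]=\E_\mu[T]+\eps+\Lambda\sum_j\delta_j(\mu)\ge0.
\]
Both $\mu$ and $W$ range over polytopes, and $\E_\mu[G_W]$ is affine in each. By the minimax theorem, a single $W$ has $\E_\mu[G_W]\ge0$ for all $\mu$.

Let $\overline G$ be the average of $G_W$ over permutations of $z$ and of $y$. Taking $\mu$ uniform on one orbit shows that $\overline G\ge0$ pointwise. Let $H_b(p,q)$ be the expectation of $\overline G(b,z,y)$ over $z\sim p^{\otimes k}$ and $y\sim q^{\otimes k}$. This polynomial has nonnegative coefficients. It also equals the expectation of $G_W$, which is the identity \eqref{eq:proof}. The conditions $\overline G\ge0$ are linear in $W$, so the proof can be found by a linear program of size $\poly(2^Nl^k)$.

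There are at most $d2^Nl^{2d-1}$ sections, which gives the first bound on $k$. Now let $T$ be ordinal and fix $n$ labels. The restriction of a section to these labels is determined by $b$, the free position, the relative order of the $2d-1$ fixed labels, and their locations among the $n$ labels. Hence
\[
\Pi_T(n)\le d2^N\big(2d(2n+1)\big)^{2d-1},
\]
which gives the second bound. The last claim follows from \eqref{eq:sound} and Lemma~\ref{lem:norms}.
\end{proof}

The instance $\nu$ in Proposition~\ref{prop:round} works for all tests at once. This gives a stronger statement.

\begin{corollary}
Take $k$ and $\alpha$ as in Theorem~\ref{thm:complete}, with $d2^Nl^{2d-1}$ in place of $\Pi_T(2m)$. For every $f\in\MC_k(\alpha)$ and $c_1,\dots,c_N\in\mC$, the distribution of $(b,z_{\le d},y_{\le d})$ is within total variation distance $\eps$ of its distribution under some perfect instance.
\end{corollary}

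\section{Logarithmic Degree Is Necessary}\label{sec:bell}

In this section $N=0$ and $\mC=\{1\}$. An instance is a pair $(p,q)$, and we write $\err_k$ for its error on the constant group.

\begin{theorem}[Formal restatement of Theorem~\ref{res:bell}]\label{thm:bell}
Let $k\ge2$ and $l\ge l_0=2^{10k+26}$. There are a law $T$ of order $2$, a distribution $\mD$, and a predictor $f\in\MC_k(0)$ with $\E[T(f,f^*)]\le-2/25$. Moreover, $f\in\MC_K(2\lfloor l/l_0\rfloor^{-k})$ for every $K$.
\end{theorem}

Theorem~\ref{res:bell} follows by choosing the largest $k$ with $l_0^2\le l$.

\subsection{The Inequality}

A label is a vector $v=(a,u,r)\in\F_2^2\times\F_2^n\times\F_2^n$. Equip this space with the nondegenerate alternating form
\[
[v,v']=\omega(a,a')+u'\cdot r+u\cdot r',\qquad \omega(a,a')=a_1a_2'+a_2a_1' .
\]
Think of $u$ as the name of a player, $a$ as her question, and $u'\cdot r$ as her answer when she is paired with the player named $u'$. Two players win if $[v,v']=0$. For distributions $q,q'$ on labels, define
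\[
\chi(q,q')=\E_{v\sim q,\,v'\sim q'}\big[(-1)^{[v,v']}\big],\qquad
h(q)=\Pr_{v,v'\sim q}[a=a']+\Pr_{v,v'\sim q}[u\ne u'] ,
\]
where all draws are independent.

\begin{lemma}[Bell inequality]\label{lem:bell}
Every perfect instance satisfies $\E[\chi(p,p)]\le2\E[h(q)]$.
\end{lemma}
\begin{proof}
We first show that $\chi(q,q')\le h(q)+h(q')$ for all $q,q'$. Let $u_*$ and $u_*'$ be the most likely names under $q$ and $q'$. The largest probability in a distribution is at least its collision probability. Therefore
\[
\Pr_{v\sim q}[u\ne u_*]\le\Pr_{v,v'\sim q}[u\ne u'],
\]
and likewise for $q'$. So the pairs in which some name is not the most likely one contribute to $\chi(q,q')$ at most the sum of the second terms of $h(q)$ and $h(q')$.

The remaining pairs contribute $\sum_{s,s'\in\F_2^2}(-1)^{\omega(s,s')}\psi(s)\psi'(s')$, where
\[
\psi(s)=\E_{v\sim q}\big[\one[a=s,\,u=u_*]\,(-1)^{u_*'\cdot r}\big]
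\]
and $\psi'$ is defined symmetrically. The matrix $((-1)^{\omega(s,s')})$ is a $4\times4$ Hadamard matrix, so its operator norm is $2$. The sum is thus at most $2\norm\psi_2\norm{\psi'}_2\le\norm\psi_2^2+\norm{\psi'}_2^2$. Since $|\psi(s)|\le\Pr_q[a=s]$, this is at most the sum of the first terms of $h(q)$ and $h(q')$.

Now let $q'$ be a conditionally independent copy of $q$ given $p$. Since $\E[q\mid p]=p$ and $\chi$ is bilinear, $\E[\chi(p,p)]=\E[\chi(q,q')]\le2\E[h(q)]$.
\end{proof}

The left side is linear in $\E[pp^\top]$ and the right side is linear in $\E[qq^\top]$. The lemma says that $T(p,q)=(2h(q)-\chi(p,p))/5$ is a law of order $2$.

\subsection{The Violation}

We first build an instance with exponentially small error and then remove the error. The second step uses the following lemma, proved in Appendix~\ref{app:exact}.

\begin{lemma}\label{lem:exact}
Let $k\ge2$, and let an instance have $\err_k=\eta$. By mixing in another instance with probability at most $16^k\eta/8$, one can obtain an instance with $\err_k=0$.
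\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:bell}]
Let $s=5k+5$ and $n=s+7$, so that there are $2^{2n+2}=l_0$ labels. Let $U$ be the subspace of labels with name $u=0$. Choose $V$ uniformly among the $s$-dimensional subspaces on which the form vanishes, and choose $w$ uniformly in $V^\perp$. Set
\[
p=\text{uniform on }V,\qquad q=\text{uniform on }w+(U\cap V^\perp).
\]
We use Witt's theorem \cite{Tay92}: a form-preserving linear bijection between two subspaces extends to an isometry of the whole space. It implies that, for each $j$, the isometries act transitively on linearly independent $j$-tuples of pairwise orthogonal vectors.

\emph{The instance is nearly calibrated to degree $k$.} Given $V$, the labels $z_i\sim p$ are uniform on $V$, and a single label $y\sim q$ is uniform on $V^\perp\supseteq V$. The quantity $\err_k$ is the $\ell_1$ distance between the distributions of $(z_1,\dots,z_{k-1},y)$ and $(z_1,\dots,z_k)$. Both distributions are invariant under isometries and supported on pairwise orthogonal tuples. So they coincide after conditioning on linear independence. Each tuple is linearly dependent with probability at most $\sum_{i<k}2^{i-s}\le2^{k-s}$. Hence $\err_k\le2^{k-s+1}=2^{-4k-4}$.

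\emph{The instance violates the inequality.} We always have $\chi(p,p)=1$, and the name is constant under $q$. Every nonzero vector is equally likely to lie in $V$, so
\[
\Pr[V\cap U\ne\{0\}]\le\frac{(2^s-1)(2^{n+2}-1)}{2^{2n+2}-1}\le2^{s-n}=2^{-7}.
\]
Suppose that $V\cap U=\{0\}$. Then the name map $z\mapsto u(z)$ is injective on $V$. So for every $a\in\F_2^2$ there is an $r$ with $u(z)\cdot r=\omega(a,a(z))$ for all $z\in V$. This says that $(a,0,r)\in U\cap V^\perp$. The question is therefore uniform under $q$, so $h(q)=1/4$ and $\chi(p,p)-2h(q)=1/2$.

Lemma~\ref{lem:exact} makes $\err_k=0$ by mixing in probability at most $2^{-7}$. Since $\chi-2h\ge-5$ everywhere, the resulting instance has
\[
\E[\chi(p,p)-2h(q)]\ge\frac{63}{64}\cdot\frac12-\frac5{64}>\frac25 .
\]
Thus $\E[T]\le-2/25$. Lemma~\ref{lem:lift} carries the example to $l$ labels and gives the last claim.
\end{proof}

\section{From Low-Degree to Full Multicalibration}\label{sec:round}

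A \emph{post-processing} of $f$ is a randomized predictor whose distribution on input $x$ depends only on $f(x)$. Ours has a parameter $m$. On input $x$, it draws $t$ uniformly from $\{m,\dots,2m-1\}$, draws independent labels $z_1,\dots,z_t\sim f(x)$, and outputs
\begin{equation}\label{eq:g}
g=\frac{\E_{x'\sim\mD}\big[f(x')\prod_{i\le t}f(x')_{z_i}\big]}{\E_{x'\sim\mD}\big[\prod_{i\le t}f(x')_{z_i}\big]} .
\end{equation}

\begin{theorem}[Formal restatement of Theorem~\ref{res:round}]\label{thm:round}
\leavevmode
\begin{enumerate}[(a)]
\item For every predictor $f$ and every $c:\X\to[0,1]$, the post-processing \eqref{eq:g} satisfies
\begin{align*}
\MCE(g;c)&\le\err_{2m}(f;c)+\sqrt{\Var(c)/m},\\
\E\norm{e_y-g}_2^2&\le\E\norm{e_y-f}_2^2+1/m+2\,\err_{2m}(f;1).
\end{align*}
\item For every $k\ge1$ and $l\ge32k^2$, there are $\mD$, $\mC$ and $f\in\MC_k(0)$ such that every post-processing $g$ of $f$ has $\max_{c\in\mC}\MCE(g;c)\ge1/(50\sqrt k)$.
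\end{enumerate}
\end{theorem}

The informal upper bound is part (a) with $m=\lfloor k/2\rfloor$, combined with Lemma~\ref{lem:norms}. In part (b), the post-processing may depend on $\mD$ and $\mC$.

\begin{proof}[Proof of (a)]
Extend the sample to $z_1,\dots,z_{2m}$ and let $S=(t,z_1,\dots,z_t)$. By Bayes' rule, $g=\E[f\mid S]=\E[e_{z_{t+1}}\mid S]$. Since $g$ is a function of $S$,
\[
\MCE(g;c)\le\E\norm{\E[c\,(f^*-f)\mid S]}_1+\E\norm{\E[c\,(e_{z_{t+1}}-g)\mid S]}_1 .
\]
The first term is the average of $\err_{t+1}(f;c)$ over $t$, which is at most $\err_{2m}(f;c)$. Lemma~\ref{lem:pin} bounds the second.

For the loss, expand
\[
\E\norm{e_y-g}_2^2-\E\norm{e_y-f}_2^2=\E\norm{f-g}_2^2+2\E\ip{f^*-f}{e_{z_1}-g}.
\]
Among functions of $S$, the vector $g$ estimates $f$ with the least mean squared error. The empirical distribution of $z_1,\dots,z_m$ has mean squared error at most $1/m$, so $\E\norm{f-g}_2^2\le1/m$. Finally, $e_{z_1}-g\in[-1,1]^l$ is a function of $S$, so the expected inner product is at most $\err_{2m}(f;1)$.
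\end{proof}

The rounding can be learned from unlabeled data. For each $t$, the vector $g$ is a conditional of the distribution of $(z_1,\dots,z_{t+1})$, which has at most $l^{2m}$ outcomes. With $l^{2m}/\delta^2$ unlabeled examples, the empirical distribution has expected $\ell_1$ error at most $\delta$. Using its conditionals adds at most $2\delta$, in expectation, to the bound on $\MCE$.

\begin{proof}[Proof of (b)]
Choose a prime $r$ with $2k<r\le4k$. By Lemma~\ref{lem:lift}, it suffices to use the $2r^2$ labels $(i,a,s)\in\F_r\times\F_r\times\{\pm1\}$. Let $x=(h,\sigma)$, where $h$ is a uniform polynomial over $\F_r$ of degree $k$ with leading coefficient $\theta(h)\in\{\pm1\}$, and $\sigma$ is an independent uniform sign. Define
\[
f(x)=\text{uniform on }\{(i,h(i),s)\}_{i,s},\qquad
f^*(x)=\text{uniform on }\{(i,h(i),\sigma\theta(h))\}_{i}.
\]
The class $\mC$ contains the constant $1$, the two groups $\one[\sigma=\pm1]$, and the groups $c_\xi=\one[\sum_i\xi(i,h(i))>0]$ for all $\xi:\F_r^2\to\{\pm1\}$.

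The residual $f^*-f$ at $(i,a,s)$ is $\one[a=h(i)]\,s\sigma\theta(h)/(2r)$. For groups that depend only on $h$, averaging over $\sigma$ gives $\err_k=0$. For the other two groups, each entry of the tensor is the expectation of $\theta(h)$ times a function of $\sigma$ and at most $k$ values of $h$. These are independent of $\theta(h)$, so again $\err_k=0$. Thus $f\in\MC_k(0)$.

Let $g$ be a post-processing with error at most $\eps$ on every group. The pair $(g,h)$ is independent of $\sigma$. We show that $g$ reveals $h$. Write $g[h']$ for the mass that $g$ gives to labels with $a=h'(i)$.

First, let $\psi_\xi=c_\xi-c_{-\xi}$, and regard $\xi$ as a constant weight that ignores $s$. Then $\E[\psi_\xi\ip\xi{f^*-g}]\le2\eps$. For uniform $\xi$,
\[
\E_\xi[\psi_\xi(h)\,\xi(i,a)]=\kappa\,\one[a=h(i)],
\]
where $r\kappa$ is the expected absolute value of a sum of $r$ independent signs. Khintchine's inequality gives $\kappa\ge1/\sqrt{2r}$. Averaging over $\xi$ yields $\E[1-g[h]]\le2\eps\sqrt{2r}$.

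Second, let $\tau$ be the total variation distance between the $i$-marginal of $g$ and the uniform distribution. The $i$-marginal of $f^*$ is always uniform, so the constant group gives $\E[\tau]\le\eps/2$.

Let $\hat h$ maximize $g[\cdot]$ over our family of polynomials. Distinct polynomials in the family agree on at most $k<r/2$ points. So if $\hat h\ne h$, then
\[
g[h]\le g[\hat h]\le(1/2+\tau)+(1-g[h]),
\]
which means $2(1-g[h])+\tau\ge1/2$. By Markov's inequality, $\Pr[\hat h\ne h]\le(8\sqrt{2r}+1)\eps$.

Finally, use the weight $w(g)_{(i,a,s)}=s\,\theta(\hat h)$ on the two groups $\one[\sigma=\pm1]$. This gives
\[
2\eps\ge\E\big[\sigma\ip{w(g)}{f^*-g}\big]=\E[\theta(h)\theta(\hat h)]\ge1-2\Pr[\hat h\ne h].
\]
Hence $1\le(16\sqrt{2r}+4)\eps\le50\sqrt k\,\eps$.
\end{proof}

\section{The Complexity of Satisfying Every Law}\label{sec:cost}

Call $f$ \emph{$(\mC,d,N,\eps)$-lawful} if $\E[T(c_1,\dots,c_N,f,f^*)]\ge-\eps$ for every law $T$ of order $d$ with $N$ groups and all $c_1,\dots,c_N\in\mC$. On the domain $\{\pm1\}^n$, let $\mC_n$ consist of the constant $1$ and the $2n$ groups $\one[x_i=\beta]$.

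\begin{theorem}[Formal restatement of Theorem~\ref{res:cost}]\label{thm:cost}
\leavevmode
\begin{enumerate}[(a)]
\item For fixed $d$ and $N$, a $(\mC,d,N,\eps)$-lawful predictor can be learned with probability $2/3$ from $O\big((l\cdot\VC(\mC)+l^{2d+1}\log(2/\eps))/\eps^8\big)$ samples.
\item Suppose that one-way functions exist. Then no algorithm running in time $\poly(n,l,1/\eps)$ can, given samples from an arbitrary distribution on $\{\pm1\}^n\times[l]$, output with probability $2/3$ a circuit for a $(\mC_n,2,1,\eps)$-lawful predictor.
\end{enumerate}
\end{theorem}

\subsection{Polynomially Many Samples Suffice}

We use the following bound from \cite[Section~5.1]{GKSZ22}. For a finite class $\mW$ of maps $\Delta_l\to[0,1]^l$, a $(\mC,\mW,\alpha)$-multicalibrated predictor can be learned with probability $2/3$ from $O(l(\VC(\mC)+\log(l|\mW|/\alpha))/\alpha^4)$ samples.

\begin{proof}[Proof of Theorem~\ref{thm:cost}(a)]
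A test is a point in a cube of dimension $2^Nl^{2d}$. So there is a set of at most $(1+8/\eps)^{2^Nl^{2d}}$ laws that approximates every law uniformly to within $\eps/4$. For each law in this set, fix a proof with slack $\eps/4$ and $\Lambda=256d(N+1)/\eps$, using Theorem~\ref{thm:complete}. Let $\mW$ contain the weights $(\Lambda\one\pm w_j)/(2\Lambda)$ from all these proofs, and let $\alpha=\eps/(4\Lambda(N+1))$.

Suppose that $f$ is $(\mC,\mW,\alpha)$-multicalibrated. Since $\ip\one{f^*-f}=0$, each of the $N+1$ terms of the sum in \eqref{eq:proof} has expectation at least $-2\Lambda\alpha$. So every law holds up to $\eps/4+\eps/4+\eps/2$. The sample bound follows from $\alpha=\Theta(\eps^2)$ and $\log|\mW|=O(l^{2d}\log(2/\eps))$.
\end{proof}

\subsection{Polynomial Time Does Not}

We let $f^*(x)$ encode the computation of a circuit on $x$. Pairs of labels can check the computation, while a single label reveals nothing about its interior. A law then forces the predictor to know the output.

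Let $F:\{\pm1\}^n\to\{\pm1\}$ be computed by a circuit. The standard reduction to $3$-coloring gives a graph on $M$ vertices, with $M$ linear in the circuit size. It has distinct \emph{input} vertices $1,\dots,n$, an \emph{output} vertex $o$, and a reference vertex $\top$. In a coloring, the \emph{value} of a vertex is $+1$ if it has the color of $\top$, and $-1$ otherwise. The graph has two properties. Every $x$ occurs as the input values of some proper coloring. In every proper coloring with input values $x$, the output value is $F(x)$.

A label is a triple consisting of a vertex, a color and a sign, so $l=6M$. Two labels \emph{conflict} in any of the following cases:
\begin{itemize}
\item they are distinct and have the same vertex;
\item they have adjacent vertices and the same color;
\item one is at $\top$, and the other is at an input or output vertex and has a sign different from the value that the two colors determine.
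\end{itemize}
A \emph{solution} is a conflict-free choice of one label per vertex. A solution with input signs $x$ has output sign $F(x)$.

For $q\in\Delta_l$, put $Q=Mq$. Write $Q(v)$ for its total on vertex $v$, and $Q(v,\beta)$ for its total on vertex $v$ and sign $\beta$. Define
\begin{align*}
H(q)&=\sum_v(Q(v)-1)^2+\sum_{\{\lambda,\lambda'\}\text{ conflicting}}Q_\lambda Q_{\lambda'},\\
I(q,q')&=\sum_{i=1}^n\sum_{\beta=\pm1}Q(i,\beta)\,Q'(i,-\beta),\\
R(q)&=Q(o,+1)-Q(o,-1).
\end{align*}

\begin{lemma}\label{lem:circuit}
Every perfect instance satisfies
\begin{equation}\label{eq:circuit}
\E\big[R(p)R(q)+250\,I(p,q)+500\,H(q)\big]\ge1/4 .
\end{equation}
\end{lemma}
\begin{proof}
Let $J=I(q',q)+H(q)+H(q')$. It suffices to show that $R(q')R(q)+250J\ge1/4$ for all $q,q'$. The lemma then follows by taking $q'$ to be a conditionally independent copy of $q$ given $p$.

We have $|R(q)|\le Q(o)\le1+\sqrt{H(q)}$, so $R(q')R(q)\ge-2-J$. This settles the case $J\ge0.01$.

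Suppose that $J<0.01$. Every vertex has $Q(v)\ge0.9$, so its heaviest label has weight at least $0.15$. The other labels at $v$ conflict with that label, so their total weight is at most $0.01/0.15<0.1$. The heaviest label therefore has weight at least $0.8$. Since $0.8^2>0.01$, the heaviest labels form a solution. If $x$ denotes its input signs, then $F(x)R(q)\ge0.7$. The same holds for $q'$, with some input $x'$. If $x\ne x'$, then $I(q',q)\ge0.64$, a contradiction. So $x=x'$ and $R(q')R(q)\ge0.49$.
\end{proof}

Each term in \eqref{eq:circuit} is the expectation of a function of two labels that is bounded by $O(M^2)$. So \eqref{eq:circuit}, divided by $KM^2$ for an absolute constant $K$, is a law of order $2$.

\begin{proof}[Proof of Theorem~\ref{thm:cost}(b)]
One-way functions give a pseudorandom family of functions $F$ with polynomial-size circuits \cite{GGM86,HILL99}. Pad and number the graphs so that $M=\poly(n)$ and the distinguished vertices do not depend on the key.

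For each $x$, fix a proper coloring with input values $x$, and permute its colors by some $\pi_x\in S_3$. This gives a solution, in which vertices other than the inputs and the output receive the sign $+1$. Let $x$ be uniform, and let $f^*(x)$ be uniform on the $M$ labels of this solution. Then $H(f^*)=0$ and $R(f^*(x))=F(x)$.

Let $f$ be $(\mC_n,2,1,\eps)$-lawful. For every set $A$ of labels, $b_1(\one[y_1\in A]-\one[z_1\in A])$ is a law. Apply it to the group $\one[x_i=\beta]$, with $A$ the labels that have vertex $i$ and sign $-\beta$. On this group $f^*$ gives $A$ no mass. Summing over $i$ and $\beta$ gives $\E[I(f,f^*)]\le2nM\eps$. By Lemma~\ref{lem:circuit},
\[
\E[R(f(x))F(x)]\ge\frac14-500nM\eps-KM^2\eps\ge\frac18
\]
for a suitable $\eps=\Theta(1/M^2)$.

Now choose the $\pi_x$ independently and uniformly. As long as no $x$ repeats, each example has a uniform vertex, an independent uniform color, and a sign determined by the vertex, $x$ and $F(x)$. So polynomially many examples can be simulated, up to negligible statistical error, with oracle access to $F$ and without the key.

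A distinguisher runs the learner on simulated examples. It estimates $\E[R(f(x))F(x)]$ on $nM^2$ fresh random inputs, and accepts if the estimate exceeds $1/16$. Since $|R|\le M$, Hoeffding's inequality shows that it accepts the pseudorandom function with probability at least $2/3-o(1)$, and a truly random function with probability $o(1)$. This contradicts pseudorandomness.
\end{proof}

\paragraph{The dependence on $\eps$ in Theorem~\ref{res:complete}.}
Take $F$ to be parity, so that $l=O(n)$, and make a uniform $\pi\in S_3$ part of the individual. Let $f$ be the average of $f^*$ over $\pi$, with the output sign replaced by a uniform sign. Then $f$ is affine in $x$, and $\E[f^*-f\mid x]$ is $F(x)$ times a fixed vector. So $\err_n(f;1)=0$. But the left side of \eqref{eq:circuit} is $0$, so a law of order $2$ fails by $\Omega(1/n^2)$. Hence degree $\Omega(\eps^{-1/2})$ is necessary, even with $l=O(\eps^{-1/2})$ labels.

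\appendix
\section{Removing a small degree-$k$ error exactly}\label{app:exact}

\begin{proof}[Proof of Lemma~\ref{lem:exact}]
Let $j=k-1$. The residual tensor is symmetric in its first $j$ factors, so
\[
\E[p^{\otimes j}\otimes(q-p)]=\sum_{s\in[l]^j}E_s\otimes R_s .
\]
Here $E_s$ is the average of $e_{s_1}\otimes\dots\otimes e_{s_j}$ over all orderings of the factors, each $R_s\in\mathbb R^l$ has coordinate sum zero, and $\sum_s\norm{R_s}_1=\eta$. We cancel each term separately.

Fix $s$ with $R_s\ne0$, and let $\zeta=R_s/\norm{R_s}_1$, so that $|\zeta|\in\Delta_l$. For $J\subseteq[j]$, define
\[
p_J=\frac{j|\zeta|+\sum_{i\in J}e_{s_i}}{j+|J|},\qquad
q_J=p_J-(-1)^{j-|J|}\,\frac\zeta2,\qquad
\lambda_J=\frac{2\norm{R_s}_1(j+|J|)^j}{j!}.
\]
Since $p_J\ge|\zeta|/2$, both $p_J$ and $q_J$ lie in $\Delta_l$. By inclusion--exclusion, every vector $v$ satisfies
\[
\sum_{J\subseteq[j]}(-1)^{j-|J|}\Big(v+\sum_{i\in J}e_{s_i}\Big)^{\otimes j}=j!\,E_s .
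\]
Taking $v=j|\zeta|$ gives $\sum_J\lambda_J\,p_J^{\otimes j}\otimes(q_J-p_J)=-E_s\otimes R_s$.

For all $s$ and $J$, add the point $(p_J,q_J)$ to the instance with weight $\lambda_J$, and renormalize. The residual tensor is now zero. The added weight is at most
\[
2\eta\cdot\frac{2^j(2j)^j}{j!}\le2\eta\,(4e)^j\le\frac{16^k\eta}{8}.\qedhere
\]
\end{proof}

\end{document}
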